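\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sharp Sparsity Conditions for Automatic Debiasing\\ of Continuous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

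\begin{abstract}
We determine how much sparsity is needed for debiased inference on the average dose-response function. \citet{klosin} obtains a normal limit at rate $n^{-2/5}$ when the inverse generalized propensity score has sparse approximation index $\xi$ and the outcome regression is learned faster than $n^{-2/(5+10\xi)}$. We obtain the same limit from a new first stage, which balances larger groups of covariate functions over wider windows of doses. If $k$ terms approximate either nuisance function to within $O(k^{-\xi})$ for every $k$, and $\xi>2/5$, then the other function only needs a consistent estimator. The threshold $2/5$ is exact, and is below the threshold $1/2$ known for root-$n$ problems. Under exact sparsity we allow $o(\sqrt n/\ln p)$ terms out of $p\ge n$, as for a binary treatment. These are cases of a bound for arbitrary approximation errors and any integer order of smoothness in the dose. A minimax lower bound matches it up to a factor of at most $\ln n$.
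\end{abstract}

\section{Introduction}

In this paper we give a new first stage for estimating continuous treatment effects, prove asymptotic normality, and show that the resulting sparsity thresholds cannot be lowered. The object of interest is the average dose-response function: the mean outcome if everyone received a given number of hours of training, say, or a given dose of a drug.

When there are many covariates, this object is usually estimated by double debiased machine learning (DML; \citealp{dml}). The method combines an outcome regression with the multiplicative inverse of the generalized propensity score (MIGPS). \citet{kennedy}, \citet{su} and \citet{colangelo} develop estimators of this kind. \citet{klosin} learns the MIGPS directly, adapting the automatic approach of \citet{cns-auto}. In these papers the bias is bounded by the product of the two estimation errors. Both functions must therefore be learned at some rate, although a researcher may have a credible model for only one of them.

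Our contribution is to find when the product condition can be dropped in high-dimensional models, and what replaces it. Say that a function has \emph{index} $\xi$ if, for every $k$, some $k$ out of $p$ dictionary terms approximate it with error $O(k^{-\xi})$. With two derivatives in the dose, we obtain the limit distribution of \citet{klosin} in each of the following cases.
\begin{enumerate}
\item The MIGPS has dictionary coefficients with bounded $\ell_1$ norm, and the regression estimator is consistent. No eigenvalue condition is needed. \citet{klosin} requires a regression rate faster than $n^{-1/5}$ here.
\item One nuisance function has index $\xi>2/5$, or has $o(\sqrt n/\ln(pn))$ nonzero coefficients, and the other is estimated consistently. The estimator is not told which is which.
\item One nuisance function has index $\xi\le 2/5$, and the other is estimated at rate $n^{-d}$ with $d>4/(10+25\xi)$.
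\end{enumerate}
The product condition also remains sufficient. Conversely, if $\xi\le2/5$, $d\le 4/(10+25\xi)$ and $p\ge n^3$, then no estimator attains the rate $n^{-2/5}$. We also find the minimax rate below the threshold.

The closest work on minimal sparsity concerns parameters that can be estimated at rate $n^{-1/2}$. \citet{bradic} show that this rate is attainable for a partially linear coefficient if and only if the larger of two indices exceeds $1/2$. They also give sufficient conditions for mean-square continuous functionals. For binary treatments, \citet{athey}, \citet{wangshah} and \citet{liu} use sparsity of order $o(\sqrt n/\ln p)$ in one nuisance function to relax the conditions on the other. \citet{gu} improve on the product rate for mean-square continuous functionals with general learners. The dose-response function at a point is not such a functional. Replacing $n$ in these results by the local sample size $n^{4/5}$ would suggest the conditions $\xi>1/2$ and $o(n^{2/5}/\ln p)$. We show that both are stronger than necessary. For continuous treatments, \citet{bonvini} improve on the product rate in H\"older models, and \citet{kimwang} avoid propensity estimation when the regression lies in a reproducing kernel Hilbert space. We assume neither structure in the covariates.

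Our first stage draws on known ideas. Making a residual nearly orthogonal to a class of functions is called multiaccuracy \citep{hebert}, and \citet{kimkern} use it in place of propensity weighting. We enforce it with an exponential potential and averaging, as in \citet{kivinen}, \citet{cesa} and \citet{gupta}. The new step is to enforce it at all bandwidths at once, with a tolerance for smoothing bias, while retaining the accuracy and structure of a pilot estimator.

Section \ref{sec:setup} fixes notation and Section \ref{sec:id} discusses identification. Section \ref{sec:learn} constructs the estimator, Section \ref{sec:normal} states the results, and Section \ref{sec:num} evaluates the conditions in examples. Section \ref{sec:conc} concludes. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

\subsection{Notation}

We observe $n$ independent copies of $W=(X,T,Y)$, where $X$ are covariates, $T\in\R$ is the treatment and $Y\in\R$ is the outcome. The law of $W$ may depend on $n$. Let $f(u|x)$ be the conditional density of $T$, and let $\gamma_0(u,x)=\E[Y|T=u,X=x]$. The dose $t$ is fixed, and the two nuisance functions are
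\[
\gamma_0(x)=\gamma_0(t,x),\qquad \alpha_0(x)=1/f(t|x).
\]
The letter $g$ stands for either $\alpha$ or $\gamma$. The expectation $\E_X$ integrates over a new draw of $X$, holding estimated functions fixed. We put
\[
\|\phi\|^2=\E_X[\phi(X)^2],\qquad \langle\phi_1,\phi_2\rangle=\E_X[f(t|X)\phi_1(X)\phi_2(X)].
\]
We write $|\cdot|_q$ for the entrywise $\ell_q$ norm, $|\cdot|_0$ for the number of nonzero entries, and $[y]_c=\max\{-c,\min\{y,c\}\}$.

The integer $s\ge1$ is the order of smoothness in the dose. The kernel $K$ is bounded, with $\int K=1$, $\int u^jK=0$ for $0<j<s$, and $\int(1+|u|^s)|K|<\infty$. We set $K_h(u)=K(u/h)/h$. The setting of \citet{klosin} is $s=2$, where the Gaussian kernel qualifies.

Let $b(x)\in\R^p$ be a dictionary of functions, and define
\[
a=\frac{s}{2s+1},\qquad \Lambda=\ln(pn),\qquad \lambda_k=\Big(\frac{k\Lambda}{n}\Big)^{a}.
\]
We assume $\Lambda=o(\sqrt n)$ throughout. We use the sparsity levels $\cD=\{1,2,4,\dots\}\cap[1,n/\Lambda]$ and the first-stage bandwidths $\cH=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$. For $k\in\cD$, let $\tau_k$ be the largest element of $\cH$ not exceeding $(k\Lambda/n)^{1/(2s+1)}$. Then
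\begin{equation}\label{eq:tauk}
\tau_k^s\le\lambda_k,\qquad \sqrt{k\Lambda/(n\tau_k)}\le\sqrt2\,\lambda_k .
\end{equation}

\subsection{Parameter of Interest}

With $Y(t)$ denoting the potential outcome, the target is $\beta_t=\E[Y(t)]$. The benchmark rate is $n^{-a}$, the rate for a regression on $T$ alone.

\paragraph{Example}
Let $T|X\sim N(t,m(X)^2)$, where $m=1+b'\rho$, $|\rho|_1\le1/2$, and the dictionary is bounded by one and contains a constant. Let $Y=\cos(T-t)G(X)+\epsilon$, with independent standard normal noise. Then $\beta_t=\E[G(X)]$ and $\alpha_0=\sqrt{2\pi}\,m$. If $G$ is only known to be bounded, no learning rate for it can be guaranteed. Our results require only a consistent estimator of $G$.

\section{Identification}\label{sec:id}

Fix a constant $C_0\ge2$.

\begin{assumption}[Identification]\label{as:id}
For $u$ near $t$, $Y(u)$ is independent of $T$ given $X$, and $T=u$ implies $Y=Y(u)$. Moreover, $f(t|x)\ge1/C_0$ for all $x$.
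\end{assumption}

As usual we take the version $\gamma_0(u,x)=\E[Y(u)|X=x]$ near $t$, so that $\beta_t=\E[\gamma_0(X)]$. The causal conditions serve only to justify this formula. Our proofs concern its right side and use only the lower bound on $f$.

\section{Learning Problem}\label{sec:learn}

\subsection{Debiased Moment}

We keep the moment function of \citet{colangelo} and \citet{klosin},
\[
\psi(W,\beta,\gamma,\alpha)=\gamma(X)-\beta+K_h(T-t)\alpha(X)\{Y-\gamma(X)\}.
\]
The leading bias from estimating the nuisance functions has magnitude
\[
\cI=|\langle\hat\alpha-\alpha_0,\hat\gamma-\gamma_0\rangle| .
\]
The product condition comes from applying Cauchy--Schwarz to $\cI$. We will instead make each error nearly orthogonal to combinations of dictionary terms. For a candidate function $m$ and a bandwidth $\tau$, define the residuals
\[
R^\alpha_\tau(W;m)=1-K_\tau(T-t)m(X),\qquad R^\gamma_\tau(W;m)=K_\tau(T-t)\{Y-m(X)\}.
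\]
The sample mean of $\phi(X)R^g_\tau(W;m)$ estimates $\langle\phi,g_0-m\rangle$.

To see why several bandwidths help, suppose that $\phi$ has norm one and combines $k$ orthonormal terms. The sampling error, uniformly over such $\phi$, is about $\sqrt{k\Lambda/(n\tau)}$. The smoothing bias is about $\tau^s$ and does not grow with $k$. So the best bandwidth is $\tau_k$, and the resulting error $\lambda_k$ grows like $k^a$. At a fixed bandwidth it would grow like $k^{1/2}$. A function with index $\xi$ is a sum of blocks, one for each dyadic $k$, with $O(k)$ terms and norm $O(k^{-\xi})$. The series $\sum k^{a-\xi}$ over these blocks converges exactly when $\xi>a$.

\subsubsection{Estimation}

\paragraph{Stage 1}
Divide the sample into a fixed number $L\ge2$ of folds $I_1,\dots,I_L$ of equal size, up to rounding. For each $\ell$, take three disjoint parts of size $N=\lfloor(n-|I_\ell|)/3\rfloor$ from the observations outside $I_\ell$. We suppress $\ell$ until Stage 2. The first two parts produce pilots $\tilde\alpha$ and $\tilde\gamma$. Any method may be used, including the Lasso of \citet{klosin}; two choices are given below. The third part is used to balance each pilot.

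\emph{Balancing.} Label the observations in the third part $W_1,\dots,W_N$. Given constants $A_1,A_2$, put
\[
\eta_\tau=\sqrt{\tau\Lambda/n},\qquad w_i=\frac{(1+A_2\Lambda/n)^{-i}}{p\,|\cH|}.
\]
Start from $S_{\tau,0}=0\in\R^p$ for each $\tau\in\cH$. For $i=1,\dots,N$, compute
\begin{equation}\label{eq:pass}
\begin{aligned}
\theta_{\tau,i}&=w_i\eta_\tau\sinh(S_{\tau,i-1}),\\
m_i(x)&=\Big[\tilde g(x)+\sum_{\tau\in\cH}b(x)'\theta_{\tau,i}\Big]_{C_0+1},\\
y_{\tau,i}&=\eta_\tau\big\{R^g_\tau(W_i;m_i)-A_1\tau^s\sgn\big(b(X_i)'\theta_{\tau,i}\big)\big\},\\
S_{\tau,i}&=S_{\tau,i-1}+b(X_i)[y_{\tau,i}]_1 ,
\end{aligned}
\end{equation}
where $\sinh$ acts on each coordinate. The output is $\hat g=N^{-1}\sum_{i}m_i$. The vector $S_{\tau,i}$ records the imbalance accumulated at bandwidth $\tau$. The sign term stops the procedure from chasing imbalance that smoothing bias could explain.

\emph{Dense pilot.} On the second part, form $\hat M=N^{-1}\sum_i b(X_i)$ and $\hat Q=N^{-1}\sum_iK_{\tau_1}(T_i-t)b(X_i)b(X_i)'$. Set $\tilde\alpha=b'\tilde\rho$, where
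\begin{equation}\label{eq:dense}
\tilde\rho\in\argmin_{|\rho|_1\le C_0}|\hat M-\hat Q\rho|_\infty .
\end{equation}
This linear program is a localized variant of the estimator in \citet{cns-local}.

\emph{Sparse pilot.} On the first part, fit a base function $g^\circ$ with $|g^\circ|\le C_0$. It can be zero, or the clipped output of any learner. We correct it by iterative hard thresholding \citep{jain}. Let $j_n=\lceil\ln^2n\rceil$, and take disjoint batches $\mathcal B_1,\dots,\mathcal B_{j_n}$ from the second part, with $|\mathcal B_j|=\lfloor N/(2j^2)\rfloor$. For each $k\in\cD$, start at $\rho=0$ and update, in the order $j=j_n,\dots,1$,
\begin{equation}\label{eq:iht}
\hat D=\frac{1}{|\mathcal B_j|\,j\eta_{\tau_k}}\sum_{i\in\mathcal B_j}b(X_i)\big[j\eta_{\tau_k}R^g_{\tau_k}(W_i;g^\circ+b'\rho)\big]_1,
\qquad
\rho\leftarrow\Pi\Top_{A_3k}(\rho+C_0^{-2}\hat D).
\end{equation}
Here $A_3$ is an integer, $\Top_m$ keeps the $m$ entries of largest magnitude, and $\Pi$ projects onto $\{|\rho|_2\le2C_0^2\}$. Call the result $\rho_k$. Select $k$ by the rule of \citet{lepski},
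\[
\hat k=\min\{k\in\cD:\ |\rho_k-\rho_{k'}|_2\le A_4\lambda_{k'}\text{ for all }k'\in\cD,\ k'\ge k\},
\]
and set $\tilde g=g^\circ+b'\rho_{\hat k}$.

\paragraph{Stage 2}
The estimator and its variance estimator are
\begin{align*}
\hat\beta_t&=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\Big(\hat\gamma_\ell(X_i)+K_h(T_i-t)\hat\alpha_\ell(X_i)\{Y_i-\hat\gamma_\ell(X_i)\}\Big),\\
\hat V_t&=\frac hn\sum_{\ell=1}^L\sum_{i\in I_\ell}\psi(W_i,\hat\beta_t,\hat\gamma_\ell,\hat\alpha_\ell)^2 .
\end{align*}
Apart from any learner supplied by the user, all steps take time polynomial in $n$ and $p$.

\section{Asymptotic Normality}\label{sec:normal}

We first bound $\cI$ and then turn to $\hat\beta_t$. Assumption \ref{as:id} and the next two assumptions are maintained for all upper bounds.

\subsection{Stage 1}

\begin{assumption}[Bounded dictionary and smoothness]\label{as:reg}
We have $|b_j|\le1$, $f\le C_0$ and $\E[Y^4|T,X]\le C_0$. For each $x$, the functions $f(\cdot|x)$ and $\gamma_0(\cdot,x)$ have $s$ derivatives on $(t-1,t+1)$, all bounded by $C_0$.
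\end{assumption}

Smoothness of both functions in the dose, with $s=2$, also underlies the bias formula of \citet{klosin}. Our assumptions imply $|g_0|\le C_0$ and $C_0^{-1}\|\phi\|^2\le\langle\phi,\phi\rangle\le C_0\|\phi\|^2$.

\begin{assumption}[Regularization]\label{as:tune}
The constants $A_1,\dots,A_4$ are fixed in this order, each sufficiently large given $C_0,s,K,L$ and the preceding ones. The pilots satisfy $\|\tilde g-g_0\|=O_p(1)$.
\end{assumption}

Below, $C$ denotes constants that depend only on these quantities, and $n$ is large. We measure a function $\phi$ in the span of the dictionary by
\[
J(\phi)=\inf\Big\{\sum_{\tau\in\cH}J_\tau(\theta_\tau):\ \phi=\sum_{\tau\in\cH}b'\theta_\tau\Big\},
\qquad
J_\tau(\theta)=|\theta|_1\sqrt{\frac{\Lambda}{n\tau}}+\tau^s\,\E_X|b'\theta| .
\]
This is a seminorm. It lets each component of $\phi$ use the bandwidth that suits it.

\begin{lemma}[Balancing]\label{lem:balance}
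Condition on the first two parts of the training data, and suppose that $\|\tilde g-g_0\|\le n$.
\begin{enumerate}
\item[(a)] With probability at least $1-Cn^{-2}$, we have $|\langle\phi,\hat g-g_0\rangle|\le CJ(\phi)$ for all $\phi$ in the span of $b$.
\item[(b)] We can write $\hat g=\tilde g+z-q$, with $z$ in the span of $b$, so that the following holds. For every fixed decomposition $g_0-\tilde g=\phi+r$ with $\phi$ in the span of $b$,
\[
\E\big[\|\hat g-g_0\|^2+J(z)+\E_X|q|\big]\le C\{J(\phi)+\|r\|^2+1/n\}.
\]
\end{enumerate}
\end{lemma}

Taking $\phi=0$ shows that balancing preserves the rate of any pilot:
\begin{equation}\label{eq:preserve}
\|\hat g-g_0\|=O_p(\|\tilde g-g_0\|+n^{-1/2}).
\end{equation}

\begin{corollary}[Interaction]\label{cor:inter}
Let $\alpha_0-\tilde\alpha=\phi+r$, where $\phi$ lies in the span of $b$ and is determined by the first two parts of the training data, and $\|r\|=O_p(1)$. Then
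\[
\cI=O_p\big(J(\phi)+\|r\|\,\|\tilde\gamma-\gamma_0\|+n^{-1/2}\big).
\]
The same holds with $\alpha$ and $\gamma$ exchanged.
\end{corollary}

Only the remainder $r$ is still subject to a product condition. We apply the corollary in two regimes, which parallel those of \citet{klosin}.

\begin{assumption}[Dense regime]\label{as:dense}
We have $\Lambda=n^{o(1)}$. There is a $\bar\rho$ with $|\bar\rho|_1\le C_0$ and $\|\alpha_0-b'\bar\rho\|\le e_n$, where $e_n=O(n^{-c})$ for some $c>0$.
\end{assumption}

\begin{assumption}[Sparse regime]\label{as:sparse}
The eigenvalues of $\E[b(X)b(X)']$ lie in $[1/C_0,C_0]$. For $g=\alpha,\gamma$ there are nonincreasing sequences $e_g(k)$, which may depend on $n$, such that with probability tending to one
\[
\min_{|\rho|_0\le k}\|g_0-g^\circ-b'\rho\|\le e_g(k)\qquad\text{for all }k\ge1 .
\]
\end{assumption}

The sequences $e_g$ are arbitrary and are unknown to the estimator. A function with index $\xi$ corresponds to $g^\circ=0$ and $e_g(k)\asymp k^{-\xi}$. A learner with error at most $\delta_n$, and no sparsity at all, corresponds to $e_g\equiv\delta_n$. Define
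\begin{equation}\label{eq:omega}
\omega_k=\min\{e_\alpha(k),\lambda_k\}\cdot\min\{e_\gamma(k),\lambda_k\},\qquad \Omega_n=\sum_{k\in\cD}\omega_k .
\end{equation}

\begin{lemma}[Dense regime]\label{lem:dense}
Under Assumption \ref{as:dense}, use the dense pilot for $\alpha$ and any pilot for $\gamma$. Then $\|\tilde\alpha-\alpha_0\|=o_p(1)$ and
\[
\cI=O_p(e_n\|\tilde\gamma-\gamma_0\|)+o_p(n^{-a}).
\]
\end{lemma}

\begin{lemma}[Sparse regime]\label{lem:sparse}
Under Assumption \ref{as:sparse}, use the sparse pilot for both functions. Then
\[
\|\tilde g-g_0\|=O_p\Big(\min_{k\in\cD}\{e_g(k)+\lambda_k\}\Big),\qquad \cI=O_p(\Omega_n)+o_p(n^{-a}).
\]
\end{lemma}

Lemma \ref{lem:balance} and Corollary \ref{cor:inter} are proved in Appendix \ref{app:stage1}. Lemmas \ref{lem:dense} and \ref{lem:sparse} are proved in Appendix \ref{app:rates}.

\subsection{Stage 2}

Let $nh\to\infty$ and $h=O(n^{-1/(2s+1)})$, and write $\psi_0(W)=\psi(W,\beta_t,\gamma_0,\alpha_0)$.

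\begin{theorem}[Asymptotic linearity]\label{thm:linear}
We have
\[
\hat\beta_t-\beta_t=\frac1n\sum_{i=1}^n\psi_0(W_i)+O_p\Big(\sum_{\ell=1}^L\Big\{\cI_\ell+\frac{\|\hat\alpha_\ell-\alpha_0\|+\|\hat\gamma_\ell-\gamma_0\|}{\sqrt{nh}}\Big\}\Big).
\]
In the setting of Lemma \ref{lem:sparse}, with $h\asymp n^{-1/(2s+1)}$, it follows that
\begin{equation}\label{eq:rate}
\hat\beta_t-\beta_t=O_p(n^{-a}+\Omega_n),
\end{equation}
whether or not the pilots are consistent.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Suppose that $\Var(Y|T,X)\ge1/C_0$, that $\|\tilde\alpha-\alpha_0\|+\|\tilde\gamma-\gamma_0\|=o_p(1)$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $\sqrt{nh}\,\|\tilde\alpha-\alpha_0\|\,\|\tilde\gamma-\gamma_0\|=o_p(1)$;
\item[(ii)] the setting is that of Lemma \ref{lem:dense}, and $\sqrt{nh}\,e_n\|\tilde\gamma-\gamma_0\|=o_p(1)$;
\item[(iii)] the setting is that of Lemma \ref{lem:sparse}, and $\sqrt{nh}\,\Omega_n\to0$.
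\end{enumerate}
Then, with $B_{t,h}=h^{-s}\E[\psi_0]=O(1)$,
\[
\sqrt{nh/\hat V_t}\,\big(\hat\beta_t-\beta_t-h^sB_{t,h}\big)\xrightarrow{d}N(0,1).
\]
If the law of $W$ is fixed and $\Var(Y|T=u,X)$ is continuous at $u=t$, then $\hat V_t\xrightarrow{p}V_t$ and $B_{t,h}\to B_t$, where
\begin{align*}
V_t&=\E\Big[\frac{\Var(Y|T=t,X)}{f(t|X)}\Big]\int K(u)^2du,\\
B_t&=\E\Big[\frac{\partial_u^s\{(\gamma_0(u,X)-\gamma_0(t,X))f(u|X)\}|_{u=t}}{s!\,f(t|X)}\Big]\int u^sK(u)\,du .
\end{align*}
\end{theorem}

For $s=2$ this is the limit obtained by \citet{colangelo} and \citet{klosin}. If $nh^{2s+1}\to0$, the bias is negligible and Wald intervals are valid. Case (i) is the product condition, so it covers the pilots and both regimes of \citet{klosin}. In case (ii), a consistent regression is enough as soon as $e_n=O(n^{-a})$. Only case (iii) uses the eigenvalue bounds, which are stronger than the restricted eigenvalue condition of that paper.

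We next show that \eqref{eq:rate} is nearly the best possible bound. Take $X\in\{-1,1\}^{p-1}$, $b(X)=(1,X')'$, $\alpha^\circ=2$ and $\gamma^\circ=0$. Let $\cP_n$ be the set of laws that satisfy Assumptions \ref{as:id}, \ref{as:reg} and \ref{as:sparse} with given sequences $e_\alpha,e_\gamma$. Representing a learner by a given function of given accuracy follows \citet{balakrishnan}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p\ge n^3$, and let $C_0$ exceed a constant depending only on $s$. There is a $c>0$ such that, for all large $n$ and all nonincreasing $e_\alpha,e_\gamma$,
\[
\inf_{\check\beta}\sup_{P\in\cP_n}P\Big(|\check\beta-\beta_t|\ge c\big\{n^{-a}+\max_{k\in\cD}\omega_k\big\}\Big)\ge\frac14,
\]
where the infimum is over all estimators.
\end{theorem}

The two bounds differ only in having a sum or a maximum over the $O(\ln n)$ elements of $\cD$. Call a rate $r_n$ \emph{attainable} if some estimator has error $O_p(r_n)$ uniformly over $\cP_n$. Call it \emph{minimax} if, in addition, no rate $o(r_n)$ is attainable.

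\begin{corollary}[Sharp conditions]\label{cor:sharp}
In the setting of Theorem \ref{thm:lower}, let $\Lambda=n^{o(1)}$. Each statement also holds with $\alpha$ and $\gamma$ exchanged.
\begin{enumerate}
\item[(a)] Let $e_\alpha(k)\asymp k^{-\xi}$ and $e_\gamma\equiv n^{-d}$, with $\xi>0$ and $d\ge0$. The rate $n^{-a}$ is attainable if and only if
\[
\xi>a\qquad\text{or}\qquad d>\frac{a^2}{a+\xi},
\]
and then $\Omega_n=o(n^{-a})$. If $\xi>a$, then $\Omega_n=o(n^{-a})$ for every $e_\gamma$.
\item[(b)] Let $e_\alpha(k)\asymp k^{-\xi_1}$ and $e_\gamma(k)\asymp k^{-\xi_2}$, with $\xi_1\ge\xi_2>0$. The rate $n^{-a}$ is attainable if and only if $\xi_1>a$. If $\xi_1<a$, the minimax rate is $(\Lambda/n)^{a(\xi_1+\xi_2)/(a+\xi_2)}$.
\item[(c)] Let $e_\alpha(k)=2C_0\mathbf 1\{k<k_0\}$ with $2\le k_0\le n/\Lambda$, and let $e_\gamma\equiv2C_0$. Thus one function is exactly sparse and the other is unrestricted. The minimax rate is $n^{-a}+(k_0\Lambda/n)^{2a}$, and $\Omega_n=o(n^{-a})$ if and only if $k_0=o(\sqrt n/\Lambda)$.
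\end{enumerate}
\end{corollary}

The bounds on $\Omega_n$ in the corollary do not use $p\ge n^3$ or the special dictionary. Together with Theorem \ref{thm:normal}(iii), they give cases 2 and 3 of the introduction whenever $\Lambda=n^{o(1)}$.

Our index refers to approximation at every $k$, as in \citet{bradic}. \citet{klosin} states the bound $Ck^{-\xi}$ only for $k$ up to about $n^{4/(5+10\xi)}$. Assumption \ref{as:sparse} includes this version: let $e_\alpha$ be constant beyond that point. For $s=2$ and $e_\gamma\equiv n^{-d}$, both $\Omega_n$ and $\max_k\omega_k$ are then $n^{-d-4\xi/(5+10\xi)+o(1)}$. So for the truncated version we recover the condition $d>2/(5+10\xi)$ and show that its exponent is sharp. Going beyond that condition requires approximations with more terms.

\section{Numerical examples}\label{sec:num}

Table \ref{tab} evaluates the conditions for $s=2$ and $h\asymp n^{-1/5}$. The entries come from the formulas above and are not simulations.

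\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
MIGPS & \citet{klosin} & Theorem \ref{thm:normal}\\
\hline
Index $\xi=1/4$ & $d>4/15$ & $d>16/65$\\
Index $\xi=2/5$ & $d>2/9$ & $d>1/5$\\
Index $\xi=9/20$ & $d>4/19$ & consistency\\
Index $\xi=1$ & $d>2/15$ & consistency\\
Coefficients bounded in $\ell_1$ & $d>1/5$ & consistency\\
\hline
\end{tabular}
\caption{Requirement on a regression estimator with error $n^{-d}$.}\label{tab}
\end{table}

The requirement is discontinuous in $\xi$. At $\xi=2/5$, every method needs $d>1/5$ to reach the rate $n^{-2/5}$. For any larger $\xi$, no regression rate is needed. As an example below the threshold, if both functions have index $1/3$, the minimax rate is $(\Lambda/n)^{4/11}$.

\section{Conclusion}\label{sec:conc}

The final average uses a narrow window of doses, but the nuisance functions can be balanced over much wider ones. Doing so lowers the critical sparsity index to $s/(2s+1)$, and no method can lower it further. Some questions remain open. Our tuning uses $s$ and the bound $C_0$, and we have not studied performance in finite samples. The lower bound assumes $p\ge n^3$. For general approximation errors, including the boundary case $\xi=a$, we determine the minimax rate only up to a factor $\ln n$.

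\appendix

\section{Stage 1}\label{app:stage1}

\subsection{Residual moments}

\begin{lemma}\label{lem:mom}
For $0<\tau\le1$ and any function $m$,
\[
\E[R^g_\tau(W;m)|X]=f(t|X)\{g_0(X)-m(X)\}+v(X),\qquad |v|\le C\tau^s(1+|m|),
\]
and $\E[R^g_\tau(W;m)^2|X]\le C\{1+m(X)^2\}/\tau$. Here $C$ depends only on $C_0,s,K$.
\end{lemma}

\begin{proof}
Let $F(u)$ be $f(u|x)$ or $f(u|x)\gamma_0(u,x)$. It differs from its Taylor polynomial of degree $s-1$ at $t$ by at most $C|u-t|^s$. This follows from Taylor's theorem for $|u-t|<1$, and from boundedness of $F$ otherwise. Hence $|\int K_\tau(u-t)F(u)du-F(t)|\le C\tau^s$, which gives the first claim because $f(t|x)\alpha_0(x)=1$. The second claim follows from $\int K_\tau^2=\tau^{-1}\int K^2$ and the bounds on $f$ and $\E[Y^2|T,X]$.
\end{proof}

The next bound uses the truncation argument of \citet{catoni}. We write $\E_{i-1}$ for expectation given the past.

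\begin{lemma}\label{lem:clip}
Let $(d_i,y_i)_{i\le m}$ be adapted, with $|d_i|\le1$ and $\E_{i-1}y_i^2\le\sigma^2$. With probability at least $1-2(pn)^{-4}$,
\[
\Big|\sum_{i\le m}\big(d_i[y_i]_1-\E_{i-1}[d_iy_i]\big)\Big|\le2m\sigma^2+4\Lambda .
\]
\end{lemma}

\begin{proof}
We use the inequalities
\begin{equation}\label{eq:elem}
e^x\le1+x+x^2\quad(|x|\le1),\qquad |y-[y]_1|\le y^2 .
\end{equation}
They give $\E_{i-1}e^{\pm d_i[y_i]_1}\le\exp(\pm\E_{i-1}[d_iy_i]+2\sigma^2)$. Apply Markov's inequality to the two resulting supermartingales.
\end{proof}

\subsection{Balancing}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Write $z_{\tau,i}=b'\theta_{\tau,i}$, $z_i=\sum_\tau z_{\tau,i}$ and $q_i=\tilde g+z_i-m_i$. These functions are determined by $W_1,\dots,W_{i-1}$. Let $z$ and $q$ be the averages of $z_i$ and $q_i$, so that $\hat g=\tilde g+z-q$. Define
\[
\Gamma_{\tau,i}=\sum_{j=1}^p\cosh(S_{\tau,i,j}),\qquad \Phi_i=w_i\sum_{\tau\in\cH}\Gamma_{\tau,i}.
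\]
Then $\Phi_0=1$. Since $|\sinh|\le\cosh$ and $|b_j|\le1$,
\begin{equation}\label{eq:zbound}
|z_{\tau,i}|\le|\theta_{\tau,i}|_1\le w_i\eta_\tau\Gamma_{\tau,i-1}.
\end{equation}

\emph{Step 1: one update.} By \eqref{eq:elem}, $\cosh(S+x)\le(1+x^2)\cosh S+x\sinh S$ for $|x|\le1$. Apply this to each coordinate in \eqref{eq:pass}, and then remove the clipping of $y_{\tau,i}$ using \eqref{eq:elem} and \eqref{eq:zbound}. This gives
\[
\Phi_i\le\sum_\tau\Big\{(1+2y_{\tau,i}^2)\,w_i\Gamma_{\tau,i-1}+z_{\tau,i}(X_i)\,y_{\tau,i}/\eta_\tau\Big\}.
\]
We have $|m_i|\le C_0+1$. For $A_1$ large, Lemma \ref{lem:mom} therefore yields
\[
\E_{i-1}[z_{\tau,i}(X_i)y_{\tau,i}/\eta_\tau]\le\langle z_{\tau,i},g_0-m_i\rangle-\tau^s\E_X|z_{\tau,i}|,
\qquad
\E_{i-1}y_{\tau,i}^2\le C_1\Lambda/n,
\]
where $C_1$ does not depend on $A_2$. Take $A_2\ge2C_1+1$, so that $(1+2C_1\Lambda/n)w_i\le w_{i-1}-w_i\Lambda/n$. By \eqref{eq:zbound}, $(\Lambda/n)w_i\Gamma_{\tau,i-1}\ge|\theta_{\tau,i}|_1\sqrt{\Lambda/(n\tau)}$. Hence
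\begin{equation}\label{eq:drift}
\E_{i-1}\Phi_i\le\Phi_{i-1}+\langle z_i,g_0-m_i\rangle-\sum_\tau J_\tau(\theta_{\tau,i}).
\end{equation}

\emph{Step 2: summing the updates.} Wherever $q_i\ne0$, we have $m_i=(C_0+1)\sgn q_i$. Since $|g_0|\le C_0$, it follows that $q_i(g_0-m_i)\le-|q_i|$ everywhere. Substituting $z_i=(m_i-g_0)+(g_0-\tilde g)+q_i$ gives
\[
\langle z_i,g_0-m_i\rangle\le\langle g_0-\tilde g,g_0-m_i\rangle-C_0^{-1}\big(\|m_i-g_0\|^2+\E_X|q_i|\big).
\]
Let $G=\|\hat g-g_0\|^2+J(z)+\E_X|q|$. For fixed $n$ this variable is bounded, because $|S_{\tau,i}|_\infty\le N$. Average \eqref{eq:drift} over $i$, take expectations, and use convexity of the three terms in $G$. We obtain
\begin{equation}\label{eq:master}
\frac{\E\Phi_N}{N}+\frac{\E G}{C_0}\le\frac1N+\E\langle g_0-\tilde g,g_0-\hat g\rangle .
\end{equation}

\emph{Step 3: part (a).} The inner product in \eqref{eq:master} is at most $Cn$ in absolute value, so $\E\Phi_N\le Cn^2$. Thus $\Phi_N\le n^4$ with probability at least $1-Cn^{-2}$. Since $1/w_N\le p|\cH|e^{A_2\Lambda}$, on this event $|S_{\tau,N}|_\infty\le C\Lambda$ for all $\tau$.

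By Lemma \ref{lem:mom},
\[
\sum_{i=1}^N\E_{i-1}[b(X_i)y_{\tau,i}]=N\eta_\tau\,\E_X\big[b\,\{f(t|\cdot)(g_0-\hat g)+v_\tau\}\big]
\]
for a scalar function $v_\tau$ with $|v_\tau|\le C\tau^s$. This function collects the smoothing biases and the sign terms. Apply Lemma \ref{lem:clip}, with $\sigma^2=C_1\Lambda/n$, to every coordinate and every $\tau$. With probability at least $1-Cn^{-2}$,
\[
\big|\E_X[b\,\{f(t|\cdot)(g_0-\hat g)+v_\tau\}]\big|_\infty\le\frac{C\Lambda}{N\eta_\tau}\le C\sqrt{\frac{\Lambda}{n\tau}}\qquad\text{for all }\tau\in\cH .
\]
Since $|\E_X[(b'\theta)v_\tau]|\le C\tau^s\E_X|b'\theta|$, we get $|\langle b'\theta,g_0-\hat g\rangle|\le CJ_\tau(\theta)$ for all $\theta$ and $\tau$. Summing over a decomposition of $\phi$ proves (a).

\emph{Step 4: part (b).} On the event in (a), the inner product in \eqref{eq:master} is at most $CJ(\phi)+C\|r\|\sqrt G$. The complementary event contributes at most $C/n$ to its expectation. So
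\[
\E G\le C\{J(\phi)+1/n+\|r\|(\E G)^{1/2}\},
\]
which implies (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inter}]
Condition on the first two parts of the training data. Put $\nu=J(\phi)+1/n$ and $\delta=\|\tilde\gamma-\gamma_0\|+n^{-1/2}$. By \eqref{eq:preserve}, $\|\hat\gamma-\gamma_0\|=O_p(\delta)$. Lemma \ref{lem:balance}(b) for $\alpha$ gives
\[
\hat\alpha-\alpha_0=(z-\phi)-q-r,\qquad \|\hat\alpha-\alpha_0\|^2+J(z)+\E_X|q|=O_p(\nu+\|r\|^2).
\]
Take the inner product of each of the three terms with $\hat\gamma-\gamma_0$. For $z-\phi$, use Lemma \ref{lem:balance}(a) for $\gamma$. That bound is uniform over the span, so dependence between $z$ and $\hat\gamma$ is harmless. For $q$, use boundedness of $\hat\gamma-\gamma_0$. For $r$, use Cauchy--Schwarz. The result is $\cI=O_p(\nu+\|r\|^2+\|r\|\delta)$, which is $O_p(\nu+\|r\|\delta)$ if $\|r\|\le\delta$.

If $\|r\|>\delta$, then Cauchy--Schwarz alone gives $\cI=O_p(\sqrt\nu\,\delta+\|r\|\delta)$, and $\sqrt\nu\,\delta\le\nu+\delta^2\le\nu+\|r\|\delta$. In both cases $\cI=O_p(\nu+\|r\|\delta)$, and the claim follows. The argument is symmetric in $\alpha$ and $\gamma$.
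\end{proof}

\section{Justification of rates}\label{app:rates}

Let $Q=\E[f(t|X)b(X)b(X)']$.

\begin{proof}[Proof of Lemma \ref{lem:dense}]
Let $M=\E[b(X)]$. The summands of each entry of $\hat Q$ are bounded by $C/\tau_1$ and have variance at most $C/\tau_1$. Their bias is at most $C\tau_1^s$. Bernstein's inequality, a union bound and \eqref{eq:tauk} give
\[
|\hat Q-Q|_\infty+|\hat M-M|_\infty=O_p(\lambda_1).
\]
Also $M_j=\langle b_j,\alpha_0\rangle$, so $|M-Q\bar\rho|_\infty\le Ce_n$. Put $\zeta^2=\lambda_1+e_n$ and $\theta=\bar\rho-\tilde\rho$. Since $\bar\rho$ is feasible in \eqref{eq:dense}, we have $|\theta|_1\le2C_0$ and $|Q\theta|_\infty=O_p(\zeta^2)$. Therefore $\|b'\theta\|^2\le C_0|\theta|_1|Q\theta|_\infty=O_p(\zeta^2)$, which proves consistency.

Choose $\tau\in\cH$ with $\tau\asymp\{\Lambda/(n\zeta^2)\}^{1/(2s+1)}$. This is possible because $\Lambda/n\le\zeta^2\le1$. Then
\[
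J(b'\theta)\le J_\tau(\theta)=O_p(\lambda_1\zeta^{1-2a})=o_p(n^{-a}),
\]
since $a<1/2$, $\zeta$ decays polynomially, and $\Lambda=n^{o(1)}$. Apply Corollary \ref{cor:inter} with $\phi=b'\theta$ and $r=\alpha_0-b'\bar\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Condition on base functions that satisfy the bounds in Assumption \ref{as:sparse}. Let $\bar\rho_k$ attain the minimum there, and let $r_k=g_0-g^\circ-b'\bar\rho_k$. The function $b'\bar\rho_k$ is an orthogonal projection of $g_0-g^\circ$. Hence $\|r_k\|\le\min\{e_g(k),2C_0\}$ and $|\bar\rho_k|_2\le2C_0^2$. The eigenvalues of $Q$ lie in $[C_0^{-2},C_0^2]$, and $|\E_X[b\phi]|_2\le\sqrt{C_0}\|\phi\|$ for every $\phi$.

\emph{Step 1: thresholding.} Let $x\in\R^p$ and $|\bar\rho|_0\le k$. Let $F_1$ be the set of indices kept by $\Top_{A_3k}(x)$, and let $F$ be its union with the support of $\bar\rho$. We claim that
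\begin{equation}\label{eq:top}
|\Top_{A_3k}(x)-\bar\rho|_2\le\{1+(A_3-1)^{-1/2}\}\,|(x-\bar\rho)_F|_2 .
\end{equation}
This is immediate if all indices are kept. Otherwise, the vector on the left is $(x-\bar\rho)_F-x_{F\setminus F_1}$. The second term has at most $k$ nonzero entries, each no larger in magnitude than any kept entry. At least $(A_3-1)k$ kept entries lie outside the support of $\bar\rho$. So $|x_{F\setminus F_1}|_2^2\le|(x-\bar\rho)_F|_2^2/(A_3-1)$, which proves \eqref{eq:top}. Choose $A_3$ so that $\kappa=\{1+(A_3-1)^{-1/2}\}(1-C_0^{-4})<1$.

\emph{Step 2: a fixed $k$.} In \eqref{eq:iht}, the current $\rho$ is independent of $\mathcal B_j$, and $\|g^\circ+b'\rho\|\le C$. Apply Lemma \ref{lem:mom}, and Lemma \ref{lem:clip} with $\sigma^2=Cj^2\Lambda/n$. By a union bound and \eqref{eq:tauk}, with probability tending to one we have, for all $j$ and $k$,
\[
\hat D=Q(\bar\rho_k-\rho)+D_1+D_2,\qquad |D_1|_2\le C(\|r_k\|+\lambda_k),\qquad |D_2|_\infty\le Cj\lambda_k/\sqrt k .
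\]
Here $D_1=\E_X[b\{f(t|\cdot)r_k+v\}]$, with $v$ from Lemma \ref{lem:mom}, and $D_2$ is the sampling and clipping error. The set $F$ in \eqref{eq:top} has at most $(A_3+1)k$ elements. The projection $\Pi$ preserves supports and does not increase the distance to $\bar\rho_k$. The update with batch $j$ therefore satisfies
\[
|\rho^{\rm new}-\bar\rho_k|_2\le\kappa|\rho-\bar\rho_k|_2+C(\|r_k\|+j\lambda_k).
\]
Iterating down to $j=1$ gives
\begin{equation}\label{eq:fixedk}
|\rho_k-\bar\rho_k|_2\le C\kappa^{j_n}+C\sum_{j\ge1}\kappa^{j-1}(\|r_k\|+j\lambda_k)\le C(\|r_k\|+\lambda_k).
\end{equation}

\emph{Step 3: selection.} Let $k_g$ be the smallest $k\in\cD$ with $e_g(k)\le\lambda_k$, or $\max\cD$ if there is none. Since $\lambda_{\max\cD}\ge2^{-a}$, in both cases $\|r_k\|\le C\lambda_k$ for $k\ge k_g$. By \eqref{eq:fixedk} and the eigenvalue bound, $|\rho_{k_g}-\rho_k|_2\le C\lambda_k$ for $k\ge k_g$, with $C$ independent of $A_4$. For $A_4\ge C$, this forces $\hat k\le k_g$. Consequently,
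\begin{equation}\label{eq:selected}
|\rho_{\hat k}|_0\le A_3k_g,\qquad |\rho_{\hat k}-\bar\rho_{k_g}|_2\le C\lambda_{k_g},\qquad \|\tilde g-g_0\|\le C\lambda_{k_g}.
\end{equation}
For $k\in\cD$ with $k<k_g$, we have $e_g(k)\ge e_g(k_g/2)>2^{-a}\lambda_{k_g}$. Thus $\lambda_{k_g}\le2\min_{k\in\cD}\{e_g(k)+\lambda_k\}$, which proves the first claim.

\emph{Step 4: the interaction.} By symmetry, assume $k_\alpha\le k_\gamma$. All coefficient vectors and remainders now refer to $\alpha$. Write $\alpha_0-\tilde\alpha=\phi+r_{k_\gamma}$, where
\[
\phi=b'(\bar\rho_{k_\alpha}-\rho_{\hat k})+\sum_{k\in\cD,\ k_\alpha\le k<k_\gamma}b'(\bar\rho_{2k}-\bar\rho_k).
\]
If $|\theta|_0\le Ck$, then \eqref{eq:tauk} gives $J(b'\theta)\le J_{\tau_k}(\theta)\le C\lambda_k|\theta|_2$. Also $|\bar\rho_{2k}-\bar\rho_k|_2\le Ce_\alpha(k)$. For each $k$ in the sum, $e_\alpha(k)\le\lambda_k<e_\gamma(k)$, so $\lambda_ke_\alpha(k)=\omega_k$. Together with \eqref{eq:selected}, this shows that
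\[
J(\phi)\le C(\lambda_{k_\alpha}^2+\Omega_n).
\]
Next, $\|r_{k_\gamma}\|\,\|\tilde\gamma-\gamma_0\|\le C\|r_{k_\gamma}\|\lambda_{k_\gamma}$. This is at most $C\omega_{k_\gamma/2}$ if $k_\alpha<k_\gamma$, and at most $C\lambda_{k_\alpha}^2$ if $k_\alpha=k_\gamma$. Finally, $\lambda_{k_\alpha}^2\le2\omega_{k_\alpha/2}$ if $k_\alpha>1$, while $\lambda_1^2=o(n^{-a})$ because $\Lambda=o(\sqrt n)$. Corollary \ref{cor:inter} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The bound \eqref{eq:rate} holds along every sequence of laws in $\cP_n$, and hence uniformly. In view of Theorem \ref{thm:lower}, it remains to evaluate \eqref{eq:omega}. The functions $k^{-\xi}$ and $\lambda_k$ cross at $k(\xi)=(n/\Lambda)^{a/(a+\xi)}$, with common value $\epsilon(\xi)=(\Lambda/n)^{a\xi/(a+\xi)}$.

(a) Summing geometric series on either side of $k(\xi)$ gives $\Omega_n=O(n^{-d}\epsilon(\xi))$. This is $o(n^{-a})$ if $d>a^2/(a+\xi)$. If $\xi>a$, then for any $e_\gamma$,
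\[
\Omega_n\le\sum_{k\in\cD}\lambda_k\min\{e_\alpha(k),\lambda_k\}=O(\epsilon(\xi)^2)=o(n^{-a}).
\]
Conversely, some $k\in\cD$ within a factor two of $k(\xi)$ has $\omega_k\asymp\min\{\epsilon(\xi)^2,n^{-d}\epsilon(\xi)\}$. If $\xi\le a$ and $d\le a^2/(a+\xi)$, the two terms are at least $n^{-a}\Lambda^a$ and $n^{-a}\Lambda^{a\xi/(a+\xi)}$. So $n^a\omega_k\to\infty$.

(b) The case $\xi_1>a$ follows from (a). On the three ranges separated by $k(\xi_1)\le k(\xi_2)$, $\omega_k$ has order $\lambda_k^2$, $\lambda_kk^{-\xi_1}$ and $k^{-\xi_1-\xi_2}$. If $\xi_1<a$, these grow geometrically along $\cD$ up to $k(\xi_2)$ and then decay geometrically. The sum and the maximum both have order $k(\xi_2)^{-\xi_1-\xi_2}$, which is the stated rate. If $\xi_1=a$, the maximum has order $\lambda_1$, and $n^a\lambda_1\to\infty$.

(c) Here $\omega_k=\lambda_k^2\mathbf 1\{k<k_0\}$, so the sum and the maximum both have order $(k_0\Lambda/n)^{2a}$.
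\end{proof}

\section{Normality Proof}\label{app:normal}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Fix a fold and condition on its training data. Write $\Delta_g=\hat g-g_0$. Direct algebra gives
\[
\psi(W,\beta_t,\hat\gamma,\hat\alpha)-\psi_0(W)=\Delta_\gamma(X)R^\alpha_h(W;\alpha_0)+\Delta_\alpha(X)R^\gamma_h(W;\hat\gamma).
\]
The functions $\alpha_0$ and $\hat\gamma$ are bounded. By Lemma \ref{lem:mom}, this difference has mean
\[
-\langle\Delta_\alpha,\Delta_\gamma\rangle+O\big(h^s(\|\Delta_\alpha\|+\|\Delta_\gamma\|)\big)
\]
and second moment at most
\begin{equation}\label{eq:second}
C(\|\Delta_\alpha\|^2+\|\Delta_\gamma\|^2)/h .
\end{equation}
Apply Chebyshev's inequality within each fold, use $h^s=O((nh)^{-1/2})$, and sum over the folds. This proves the expansion.

Lemma \ref{lem:mom} also gives $|\E\psi_0|\le Ch^s$ and $\E\psi_0^2\le C/h$. Since $\Delta_\alpha$ and $\Delta_\gamma$ are bounded, \eqref{eq:rate} follows from Lemma \ref{lem:sparse}.
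\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
The bandwidth condition implies $n^{-a}=O((nh)^{-1/2})$. Hence $\sqrt{nh}\,\cI_\ell=o_p(1)$ in all three cases: by Corollary \ref{cor:inter} with $\phi=0$ in case (i), by Lemma \ref{lem:dense} in case (ii), and by Lemma \ref{lem:sparse} in case (iii). By \eqref{eq:preserve}, both balanced fits are consistent. The remainder in Theorem \ref{thm:linear} is therefore $o_p((nh)^{-1/2})$.

Let $V_{t,h}=h\Var(\psi_0)$, which is bounded above. It is bounded away from zero for small $h$, because $\Var(Y|T,X)\ge1/C_0$, $\alpha_0\ge1/C_0$, and $f(u|x)\ge1/(2C_0)$ for $|u-t|\le1/(2C_0^2)$. Also $\E\psi_0^4\le C/h^3$. The Lyapunov ratio is thus $O(1/(nh))$, and
\[
\sqrt{nh/V_{t,h}}\,(\hat\beta_t-\beta_t-\E\psi_0)\xrightarrow{d}N(0,1).
\]
The same fourth moment bound gives $(h/n)\sum_i\psi_0(W_i)^2=V_{t,h}+o_p(1)$. By \eqref{eq:second}, Markov's inequality and $\hat\beta_t-\beta_t=o_p(1)$,
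\[
\frac hn\sum_\ell\sum_{i\in I_\ell}\{\psi(W_i,\hat\beta_t,\hat\gamma_\ell,\hat\alpha_\ell)-\psi_0(W_i)\}^2=o_p(1).
\]
So $\hat V_t=V_{t,h}+o_p(1)$, and Slutsky's lemma applies.

For a fixed law, substitute $T=t+hu$ in $V_{t,h}$ and $B_{t,h}$. The stated limits follow from continuity of the conditional variance, Taylor's theorem and dominated convergence, with envelopes $CK(u)^2$ and $C|u|^s|K(u)|$.
\end{proof}

\section{Lower Bound Proof}\label{app:lower}

We perturb both nuisance functions in a common direction, as in \citet{robins}, and mix over a random sparse support, as in \citet{caiguo} and \citet{bradic}. The additional task is to extend the perturbations smoothly to nearby doses. In this appendix, $C$ depends only on $s$, and $c_1>0$ is a sufficiently small constant depending only on $s$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Under $P_0$, let $X$, $T$ and $Y$ be independent and uniform on $\{-1,1\}^{p-1}$, $(t-1,t+1)$ and $\{-1,1\}$. Then $P_0\in\cP_n$ and $\beta_t=0$. Fix a smooth function $\varphi$ supported in $(-1,1)$, with $\varphi(0)=1$ and $\int\varphi=0$.

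We use the usual reduction to testing. Suppose that a mixture of $n$-fold products of laws in $\cP_n$, all with $\beta_t=\beta_*$, is within total variation $1/2$ of $P_0^n$. Then every estimator errs by at least $|\beta_*|/2$, with probability at least $1/4$, under some law in $\cP_n$. It suffices to construct such mixtures with $\beta_*\asymp n^{-a}$, and with $\beta_*\asymp\omega_k$ uniformly in $k\in\cD$.

For the first, change the conditional mean of $Y$ to $c_1n^{-a}\varphi(n^{1/(2s+1)}(T-t))$. Then $\gamma_0(t,\cdot)$ is a multiple of the constant dictionary term, so the law is in $\cP_n$. It has $\beta_t=c_1n^{-a}$, and its $\chi^2$ divergence from $P_0$ is at most $Cc_1^2/n$. This gives the required bound for the product laws. The rest of the proof treats a fixed $k\in\cD$.

\emph{Step 1: covariates.} Put $\delta=c_1\lambda_k\le c_1$ and $\delta_g=c_1\min\{e_g(k),\lambda_k\}$. For a set $\cS$ of $k$ coordinates, let
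\[
Z=k^{-1/2}\sum_{j\in\cS}X_j,\qquad \mathcal E=\{|Z|\le\delta^{-1/2}\}.
\]
Hoeffding's inequality gives $\pi:=P_0(\mathcal E^c)\le2e^{-1/(2\delta)}\le C\delta^3$. Write $\E_*$ for expectation under $P_0$ given $\mathcal E$. For $|\theta|_2=1$, we have $\E_0(b'\theta)^2=1$ and $\E_0(b'\theta)^4\le3$. Therefore
\[
1-\sqrt{3\pi}\le\E_*(b'\theta)^2\le1/(1-\pi).
\]
So the eigenvalues of $\E_*[bb']$ lie in $[1/2,2]$. In particular $\E_*Z^2\in[1/2,2]$. Also $\E_*Z=0$ and $\E_*Z^4\le6$.

\emph{Step 2: perturbations at the dose $t$.} For $|z|\le\delta^{-1/2}$, define
\[
\mu=\E_*\frac1{1+\delta_\alpha Z},\qquad
U_1(z)=\frac1{\mu(1+\delta_\alpha z)}-1,\qquad
U_2(z)=\{1+U_1(z)\}(\delta_\gamma z+\beta_*),
\]
where
\[
\beta_*=-\delta_\gamma\E_*[\{1+U_1(Z)\}Z]=\frac{\delta_\alpha\delta_\gamma}{\mu}\,\E_*\frac{Z^2}{1+\delta_\alpha Z}.
\]
We have $|\delta_\alpha z|\le\sqrt{c_1}$ and $\mu=1+O(\delta_\alpha^2)$. It follows that
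\[
\beta_*\asymp\delta_\alpha\delta_\gamma=c_1^2\omega_k,\qquad \E_*U_j(Z)=0,\qquad |U_j(z)|\le C\delta(1+|z|)\quad(j=1,2).
\]

\emph{Step 3: extension to other doses.} Let $H(z)=\{\delta(1+|z|)\}^{1/s}\le1$, and put
\[
\bar U_j(u,z)=U_j(z)\varphi\big(u/H(z)\big)-\E_*\big[U_j(Z)\varphi\big(u/H(Z)\big)\big].
\]
Then $\bar U_j(0,z)=U_j(z)$, $\int\bar U_j(u,z)du=0$ and $\E_*\bar U_j(u,Z)=0$. Moreover $|\bar U_j|\le C\sqrt{c_1}$. The first $s$ derivatives in $u$ are bounded by $C$, because $|U_j|\le CH^s$. Define $P_\cS$ by its density with respect to $P_0$,
\[
\cL_\cS=\frac{\mathbf 1_{\mathcal E}}{1-\pi}\big\{1+\bar U_1(T-t,Z)+Y\,\bar U_2(T-t,Z)\big\}.
\]
Under $P_\cS$, the covariates are uniform on $\mathcal E$, the treatment density is $(1+\bar U_1)/2$, and the regression is $\bar U_2/(1+\bar U_1)$. So the overlap and smoothness conditions hold for large $C_0$. At the dose $t$,
\[
\alpha_0=2\mu(1+\delta_\alpha Z),\qquad\gamma_0=\delta_\gamma Z+\beta_*,\qquad\beta_t=\beta_* .
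\]
Each $g_0-g^\circ$ is a combination of $k+1$ dictionary terms, with norm at most $C\delta_g\le e_g(k)$. Its approximation error with $k'$ terms is at most $e_g(k)\le e_g(k')$ for $k'\le k$, and is zero for $k'>k$. Hence $P_\cS\in\cP_n$.

\emph{Step 4: the mixture.} Since $1/a=2+1/s\le3$,
\[
\E_0(\cL_\cS-1)^2\le C\pi+C\E_*[\{U_1(Z)^2+U_2(Z)^2\}H(Z)]\le C\delta^{1/a}=Cc_1^{1/a}k\Lambda/n .
\]
For fixed $(T,Y)$, $\cL_\cS-1$ is a symmetric function of $(X_j)_{j\in\cS}$ with mean zero under $P_0$. We can therefore write
\[
\cL_\cS-1=\sum_{\emptyset\ne F\subseteq\cS}d_{|F|}(T,Y)\prod_{j\in F}X_j,
\]
with coefficients that do not depend on $\cS$. Let $m=|\cS\cap\cS'|$. For $r\ge1$ we have $\binom mr\le\frac mk\binom kr$, so orthogonality gives
\[
0\le\E_0[(\cL_\cS-1)(\cL_{\cS'}-1)]=\sum_{r\ge1}\binom mr\E_0d_r^2\le\frac mk\,\E_0(\cL_\cS-1)^2 .
\]
This is a case of the maximal correlation inequality of \citet{dembo}. Because $p\ge n^3$, we have $\Lambda\le\frac43\ln p$. For small $c_1$, it follows that
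\[
(\E_0[\cL_\cS\cL_{\cS'}])^n\le\exp(Cc_1^{1/a}m\Lambda)\le p^{m/6}.
\]
Now draw $\cS$ and $\cS'$ independently and uniformly. Any $r$ given coordinates all lie in $\cS'$ with probability at most $\{k/(p-1)\}^r$. Hence $\E(1+x)^m\le\{1+xk/(p-1)\}^k$ for $x\ge0$. The uniform mixture $\bar P$ of the laws $P_\cS^n$ thus satisfies
\[
1+\chi^2(\bar P,P_0^n)\le\E\,p^{m/6}\le\exp\Big(\frac{k^2p^{1/6}}{p-1}\Big)\le\exp\Big(\frac{p^{5/6}}{p-1}\Big)\longrightarrow1,
\]
where we used $k\le n\le p^{1/3}$. The total variation distance tends to zero uniformly in $k$, $e_\alpha$ and $e_\gamma$, which completes the proof.
\end{proof}

\end{document}
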